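# Communication limits of factor-assisted index regression with distributed functional and scalar covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cohort studies, growth curves and genotypes of the same subjects may be held at different sites. The functional factor regression of Wen et al. (2025) lets each site extract features without using the response, and then pools them all. We determine how much communication a better scheme can save in the single-index case. Each of two sites observes $q$ standard Gaussian features of $n$ subjects, independent across sites. The errors are Gaussian, the index is $s$-sparse with $(\log n)^4\le s\le q\le n$, and the unknown link has Hölder smoothness $\kappa\ge1$. With $k$ bits and $N=\min(n,k/q)$, the minimax prediction risk over all interactive protocols is, up to logarithmic factors and truncation at one,
$$s/N+(\sqrt s/N)^{4\kappa/(4\kappa+1)}+\min(n,k)^{-2\kappa/(2\kappa+1)}.$$
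Two rounds attain it, whereas the best one-round rate is $s/N+N^{-2\kappa/(2\kappa+1)}$. The middle term carries the exponent of nonparametric testing, although the task is estimation. When $s\ge n^{1/(2\kappa+1)}$, neither supervision nor unlimited interaction improves on unsupervised transfer of complete feature vectors by more than logarithmic factors.

*Keywords and phrases:* Supervised factor model, distributed covariates, single-index model, interactive communication, minimax lower bound.

## 1. Introduction

Adult cholesterol levels depend on both genotype and childhood growth. The Avon Longitudinal Study of Parents and Children (ALSPAC) records the first as hundreds of thousands of scalar covariates and the second as a collection of curves. When the two kinds of data are stored separately, a joint analysis requires communication between sites.

Wen et al. (2025) proposed the functional factor regression model (FFRM) for this setting. Each site reduces its covariates to latent features in an unsupervised way. The response is then regressed on the pooled features through an additive multiple-index model with unknown links and a column-sparse coefficient matrix. Many features are extracted on purpose, so that no relevant one is missed. With $q$ features per site, about $nq$ numbers are transferred, even if few features matter. One might hope to save most of this cost by giving the sites the response and letting them interact.

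Earlier work does not say how much can be saved. Alquier and Biau (2013) studied sparse single-index regression with pooled data. Zhu and Lafferty (2018) obtained nonparametric rates under bit constraints when subjects, rather than covariates, are divided among sites.

For divided covariates, Hadar et al. (2019) settled the interactive estimation of a correlation. Rahmani et al. (2025) and Tan and Han (2026) treated dense and sparse covariance matrices. The preprint arXiv:2612.12417 derives regression lower bounds from the estimation of Gaussian inner products, and Auddy et al. (2026) studied interaction in private linear regression. The closest nonparametric result is that of Liu (2023), who showed that interaction gains a logarithmic factor in two-party pointwise density estimation. To our knowledge, no rate is available when both an index direction and its link are unknown.

We find this rate for the Gaussian single-index FFRM, up to logarithmic factors and under Condition (C) below. Once the direction is known, a subject costs one number per site. Until then, on the least favourable models, $k$ bits are worth only about $k/q$ subjects. Finding the direction amounts to detecting a nonparametric signal among exponentially many candidates, and this produces the testing exponent. Interaction therefore gives no polynomial gain in one regime and can give polynomial gains in two others.

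The main work is a lower bound for protocols that may compress many subjects jointly and revisit them in any number of rounds. We extend the protocol by disclosing about $k/q$ subjects. We then show that neither the disclosed nor the undisclosed subjects reveal the direction.

Several ingredients have precedents. Fixing coordinates to restore entropy follows the idea of Göös et al. (2016). Block sources go back to Chor and Goldreich (1988), and Garg et al. (2018) used extractors in lower bounds for learning. Periodic links are familiar hard instances (Song et al., 2021), and random signs on bumps are the classical testing prior (Ingster and Suslina, 2003). Lemma 4 adapts the data processing argument of Liu et al. (2017) and Hadar et al. (2019).

Section 2 gives the model, Section 3 the procedure and Section 4 the rates. Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

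## 2. Model

In the FFRM, the functional and scalar covariates satisfy
$$\mathbf X_i(t)=\mathbf B\boldsymbol\Phi^T(t)\zeta_i+\mathbf u_i(t),\qquad \mathbf Z_i=\boldsymbol\Lambda F_i+\mathbf e_i.$$
To isolate the cost of communication, we let site 1 observe the scores $\zeta_i\in\mathbb R^q$ and site 2 the factors $F_i\in\mathbb R^q$ exactly. We consider a single index, as in both ALSPAC fits of Wen et al. (2025), which have rank one:
$$Y_i=g(f_i)+\varepsilon_i,\qquad g(f)=\psi(\theta^Tf),\qquad f_i=(\zeta_i^T,F_i^T)^T,\qquad i=1,\dots,n. \tag{1}$$
Here $f_i\sim N(0,I_{2q})$ and $\varepsilon_i\sim N(0,1)$ are all independent.

Let $\mathcal G$ be the class of such $g$ in which $\theta=(\theta_1^T,\theta_2^T)^T$ is a unit vector with at most $s$ nonzero entries and $\psi$ lies in the unit Hölder ball of order $\kappa$ on $\mathbb R$. That is, $\psi$ and its first $\lceil\kappa\rceil-1$ derivatives are bounded by one, and the last of these is Hölder with exponent $\kappa-\lceil\kappa\rceil+1$ and constant one. Put $\ell=\log n$.

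**Condition (C).** The smoothness $\kappa\ge1$ is fixed, $\ell^4\le s\le q\le n$, and $n$ is sufficiently large.

Both sites and the analyst know $Y=(Y_1,\dots,Y_n)$ and share unlimited randomness. In a *$k$-bit protocol*, the sites publish at most $k\ge1$ bits in total. The public information determines who speaks next and when to stop. Each bit may depend on that information and on all the speaker's features. The analyst computes $\hat g$ from $Y$, the randomness and the transcript $\Pi$. In a *one-round protocol*, each site sends one message of fixed length without seeing the other's.

With $\|\cdot\|$ the $L^2$ norm under $N(0,I_{2q})$, define
$$\mathcal R(k)=\inf\ \sup_{g\in\mathcal G}E\|\hat g-g\|^2,$$
where the infimum is over $k$-bit protocols and estimators. Define $\mathcal R_1(k)$ likewise for one-round protocols. We write $A\lesssim B$ if $A\le C\ell^CB$ with $C$ depending only on $\kappa$, and $A\approx B$ if also $B\lesssim A$.

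**Remark 1.** A site that holds its features can simulate its raw covariates. Our lower bounds therefore also apply when the sites hold only $\mathbf X_i(\cdot)$ and $\mathbf Z_i$, with fixed loadings and with idiosyncratic errors and visit times independent of $(f_i,\varepsilon_i)$. They also apply to any larger model, such as one with several indices or an unknown error density.

## 3. Estimation Procedure

Put $N=n\wedge(k/q)$ and
$$r=\frac sN+\Big(\frac{\sqrt s}N\Big)^{4\kappa/(4\kappa+1)}+(n\wedge k)^{-2\kappa/(2\kappa+1)}. \tag{2}$$
If $r\ge1$, take $\hat g=0$. Otherwise proceed as follows. Each transmitted number is rounded to $O(\ell)$ bits, as described in Section S3.

### 3.1. Construction of the sieve

Cut $\mathbb R$ into intervals of length $1/\ell$. Keep each interval whose standard normal probability $p$ is at least $r$, and divide it into $\lceil(p/r)^{1/(2\kappa)}\rceil$ equal cells. Let $V$ consist of the functions that are polynomials of degree less than $\lceil\kappa\rceil$ on each cell and vanish elsewhere. Let $K$ be the kernel of the orthogonal projection onto $V$ in $L^2(N(0,1))$.

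### 3.2. Estimation of the direction

In the first round, the sites send all features of $N_1=\lfloor cN/\ell\rfloor$ subjects, where $c$ is a small constant. Let $\hat\theta$ maximize
$$U(\vartheta)=\frac1{N_1(N_1-1)}\sum_{i\ne i'}Y_iY_{i'}K(\vartheta^Tf_i,\vartheta^Tf_{i'}) \tag{3}$$
over a minimal $n^{-1}$-net of the $s$-sparse unit vectors. As in quadratic functional estimation (Bickel and Ritov, 1988), statistic (3) measures the signal along $\vartheta$ with fewer subjects than are needed to estimate the link.

### 3.3. Estimation of the link

In the second round, the sites send $\hat\theta_1^T\zeta_i$ and $\hat\theta_2^TF_i$ for $N_2=\lfloor c(n\wedge k)/\ell\rfloor$ new subjects. The estimator is
$$\hat g(f)=N_2^{-1}\sum_iY_iK(\hat\theta^Tf_i,\hat\theta^Tf),$$
truncated to $[-1,1]$. The two rounds use at most $k$ bits.

## 4. Theoretical Properties

**Theorem 1.** *Under model (1) and Condition (C),*
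$$\mathcal R(k)\approx1\wedge\Big\{\frac sN+\Big(\frac{\sqrt s}N\Big)^{4\kappa/(4\kappa+1)}+(n\wedge k)^{-2\kappa/(2\kappa+1)}\Big\}.$$
*The two-round procedure of Section 3 attains this rate.*

**Theorem 2.** *Under model (1) and Condition (C),*
$$\mathcal R_1(k)\approx1\wedge\Big\{\frac sN+N^{-2\kappa/(2\kappa+1)}\Big\}.$$
*This rate is attained by sending rounded feature vectors of a subsample, without using $Y$.*

When $n\ge k\ge qs$, communication is the only constraint and there are three regimes.

| Budget | One round | Any number of rounds |
|---|---|---|
| $k\le qs^{2\kappa+1}$ | $qs/k$ | $qs/k$ |
| $qs^{2\kappa+1}\le k\le(q^2s)^{2\kappa+1}$ | $(q/k)^{2\kappa/(2\kappa+1)}$ | $(q\sqrt s/k)^{4\kappa/(4\kappa+1)}$ |
| $k\ge(q^2s)^{2\kappa+1}$ | $(q/k)^{2\kappa/(2\kappa+1)}$ | $k^{-2\kappa/(2\kappa+1)}$ |

The middle term of (2) is a weighted geometric mean of $s/N$ and $N^{-2\kappa/(2\kappa+1)}$. With unlimited communication, the rate is therefore $(s+\tau)/n$, where $\tau=n^{1/(2\kappa+1)}$ is the usual spline dimension. Solving the two theorems for $k$ gives the price of that rate.

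**Corollary 1.** *Assume in addition that $s\le n^{1-c}$ for a fixed $c>0$. Up to logarithmic factors, the number of bits necessary and sufficient for the rate $(s+\tau)/n$ is $nq$ with one round, and*
$$n\max\{1,\ q\min(1,\sqrt{s/\tau})\}$$
*with two or more rounds.*

**Remark 2.** For twice differentiable links, $\tau=n^{1/5}$. Once $n^{1/5}$ features are active, all $nq$ numbers must essentially be sent, however many of the features are irrelevant. With fewer active features, the largest possible saving is a factor $\min(q,n^{1/10}s^{-1/2})$.

## 5. Discussion

In model (1), the unsupervised transfer used by Wen et al. (2025) is optimal among one-round schemes, up to logarithmic factors. It is optimal among all schemes when the index has at least as many parameters as the link. Otherwise a second round can help, and further rounds add at most logarithmic gains.

These are asymptotic worst-case statements, and particular links can be much cheaper to learn. We have not optimized the logarithms or treated $s<\ell^4$. The upper bounds use exact features, a known design and an exhaustive search in (3). Matching upper bounds for estimated features and for several indices remain open.

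# SUPPLEMENTARY MATERIAL

## S1. Notations

Constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. Terms $o(1)$ are uniform in $q,s,k$ and the protocol. Write $G_{1i}=\zeta_i$, $G_{2i}=F_i$ and $\mathbb T=\mathbb R/\mathbb Z$. Let $\gamma$ be the standard Gaussian law and TV the total variation distance.

Our lower bounds are Bayes bounds, so we may take protocols to be deterministic. Given $Y$, the transcript has at most $2^k$ values, and the preimage of each is a product set in $(G_1,G_2)$.

By its Fourier series, a normal variable of variance at least $\ell^2/16$, reduced modulo one, has density
$$1+O(e^{-c\ell^2}). \tag{4}$$

**The links.** Fix a nonzero smooth $\beta$ supported in $(0,1)$, with $|\beta|\le1$ and $\beta(1-t)=-\beta(t)$. Divide $\mathbb T$ into $D$ equal bins, and let $b(z)$ be the bin containing $z$. For $\sigma\in\{\pm1\}^D$, put
$$\psi_\sigma(z)=a\sigma_{b(z)}\beta(Dz\bmod1),\qquad g_{\theta,\sigma}(f)=\psi_\sigma(\ell\theta^Tf),\qquad a\le c_0(\ell D)^{-\kappa}. \tag{5}$$
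For small $c_0$, we have $g_{\theta,\sigma}\in\mathcal G$ whenever $\theta$ is $s$-sparse and $0<|\theta|\le1$. Also $\bar a:=a\ell\le c_0$.

For uniform $z$, the density $p_0$ of $\psi_\sigma(z)+\varepsilon$ does not depend on $\sigma$. With $\varphi$ the standard normal density, write
$$\lambda_i^\sigma(z)=\frac{\varphi(Y_i-\psi_\sigma(z))}{p_0(Y_i)}=1+\eta_i(z)+\sigma_{b(z)}\omega_i(z).$$
This decomposition comes from $\varphi(y-v)=\varphi(y)e^{-v^2/2}(\cosh yv+\sinh yv)$. The functions $\eta_i$ and $\omega_i$ have period $1/D$ and mean zero, and do not depend on $\sigma$. Under reflection within a bin, $\eta_i$ is even and $\omega_i$ is odd.

On the event $\mathcal Y=\{\max_i|Y_i|\le\ell\}$, whose probability is $1-o(1)$,
$$|\eta_i|\le C\bar a^2,\qquad|\omega_i|\le C\bar a,\qquad\lambda_i^\sigma\ge1/2.$$

**The prior.** Let $s_0=\lfloor s/2\rfloor$. Under the prior $\mu$, the vectors $\theta_1,\theta_2$ are independent. Each has a uniformly random support of size $s_0$ and independent $N(0,1/(4s_0))$ entries on it. Then $1/2\le|\theta|\le1$ with probability $1-o(1)$. The signs $\sigma$ are uniform and independent of $\theta$.

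**The phases.** Let $\xi_{ji}$ be independent variables on $\mathbb T$ with the Fejér density of degree $n^2$. Their Fourier coefficients vanish beyond $n^2$, and their mean distance from zero is $O(\ell/n^2)$. Put
$$x_{ji}=\ell\theta_j^TG_{ji}+\xi_{ji}\pmod 1,\qquad z_i=x_{1i}+x_{2i}.$$

Let $P$ be the joint law when $Y_i=\psi_\sigma(z_i)+\varepsilon_i$. Since $\psi_\sigma$ is $C$-Lipschitz, $P$ is within $O(\ell/n)$ in TV of model (1) with $g=g_{\theta,\sigma}$. Let $Q$ be the law under which the $Y_i$ are instead independent draws from $p_0$, independent of everything else. Thus
$$dP/dQ=\prod_i\lambda_i^\sigma(z_i).$$

Finally, put
$$m=2\lceil s/(2\ell^2)\rceil,\qquad T=\lceil\ell^2k/q\rceil,\qquad L=n\wedge2T.$$
Then $m$ is even, $m\ge\ell^2$ and $m\ell=o(s)$. A function on $\mathbb T^J$ has *degree* at most $p$ if it is a sum of bounded functions of at most $p$ coordinates each.

## S2. Lemmas

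Call $J\subset\{1,\dots,n\}$ *regular* if
$$\Big|E_{\theta_1}\exp\Big(2\pi\mathrm i\,\ell\,\theta_1^T\sum_{i\in J}\chi_iG_{1i}\Big)\Big|\le n^{-5p}$$
for every $\chi\in\mathbb Z^J$ with $\|\chi\|_\infty\le n^2$ and exactly $p$ nonzero entries, $1\le p\le2m$.

**Lemma 1.**

*(a) If $X\in\mathbb R^q$ has density at most $e^{3q}$ relative to $\gamma$, then the law of $\ell\theta_1^TX+\xi$ on $\mathbb T$ is within $n^{-2}$ of uniform in TV, except for $\theta_1$ in a set of prior probability at most $e^{-cs}$.*

*(b) With probability $1-o(1)$, every $J$ is regular. For fixed features, regular $J$ and $H$ of degree at most $2m$,*
$$\Big|E_{\theta,\xi}H(z_J)-\int H\Big|\le n^{-1}\int|H|. \tag{6}$$

*Proof.* Call $\Delta\in\mathbb R^q$ *$h$-spread* if at least $q/2$ of its entries have modulus at least $h$. Integrate out the Gaussian entries of $\theta_1$, and compare sampling without and with replacement (Hoeffding, 1963, Theorem 4). For $h$-spread $\Delta$, this gives
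$$0\le E_{\theta_1}e^{2\pi\mathrm i\theta_1^T\Delta}\le\big(\tfrac12+\tfrac12e^{-h^2/s_0}\big)^{s_0}\le e^{-c(s\wedge h^2)}. \tag{7}$$

Bobkov and Chistyakov (2014) proved that a sum of $p$ independent vectors in $\mathbb R^d$, each with Lebesgue density at most $M$, has density at most $M(e/p)^{d/2}$. Apply this to each set of $d=\lceil q/2\rceil$ coordinates. A sum of $p$ independent vectors with $\gamma$-densities at most $e^{3q}$ then fails to be $c\sqrt p$-spread with probability at most
$$2^qe^{3q}(2c\sqrt e)^d\le e^{-q}, \tag{8}$$
provided $c$ is small.

(a) Fix an integer $\chi\ne0$. Apply (7) and (8) to the sum of $m/2$ copies of $X$ and $m/2$ copies of $-X$. Since $m\ell^2\ge s$,
$$E_{\theta_1}\big|E_Xe^{2\pi\mathrm i\chi\ell\theta_1^TX}\big|^m\le2e^{-cs}.$$
By Markov's inequality, all these coefficients with $0<|\chi|\le n^2$ have modulus at most $n^{-5}$, outside a set of prior probability $4n^{2+5m}e^{-cs}\le e^{-cs/2}$. Adding $\xi$ removes the higher frequencies. Summing the remaining coefficients proves (a).

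(b) The vector $\sum_i\chi_iG_{1i}$ is Gaussian with covariance $|\chi|^2I$, and $|\chi|^2\ge p$. There are $e^{O(m\ell)}=e^{o(q)}$ choices of $\chi$. By (8), each such vector is $c\sqrt p$-spread, simultaneously with probability $1-o(1)$. Then (7) gives the bound $e^{-c(s\wedge p\ell^2)}\le n^{-5p}$.

The density of $z_J$ is a trigonometric polynomial of degree at most $n^2$ in each variable. Its coefficients obey the regularity bound, because $\theta_2$ and $\xi$ contribute factors of modulus at most one. The coefficients of $H$ vanish when $\chi$ has more than $2m$ nonzero entries, and are otherwise bounded by $\int|H|$. Thus (6) follows from $\sum_{p\ge1}(2n^3)^pn^{-5p}\le1/n$. ∎

The next lemma removes all but $L$ subjects from the likelihood ratio. A one-sided inequality will suffice.

**Lemma 2.** *For any $k$-bit protocol, there is a $\sigma$-field $\mathcal F$, generated by functions of $(G_1,G_2,Y)$, that determines:*

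- *$Y$, $\Pi$, a set $J$ with $|J|\le L$, and all features of the subjects in $J$;*
- *a set $B'$ with $\mu(B')\le e^{-cs}$;*
- *a variable $\epsilon\ge0$ with $E_Q\epsilon=o(1)$.*

*On $\mathcal Y$, for all $\sigma$ and all $\theta\notin B'$,*
$$E_Q\Big[\prod_{i\notin J}\lambda_i^\sigma(z_i)\,\Big|\,\mathcal F,\theta,\sigma\Big]\ge1-\epsilon.$$

*Proof.* We work under $Q$.

*Step 1: disclosure.* Let $R=\lceil2\ell\rceil$. Let $\mathbf S$ be an independent random set that contains each subject independently with probability $1-1/(2R)$. Start with $J_0=\emptyset$, and let $\mathcal F_0$ be generated by $(Y,\Pi)$.

At stage $t$, consider a site $j$, a subject $i\notin J_t$ and a set $S$ not containing $i$. Let $h^t_{ji}(S)$ be the conditional $\gamma$-density of $G_{ji}$ given $\mathcal F_t$ and $(G_{ji'})_{i'\in S}$, evaluated at $G_{ji}$. Call $i$ *exposed* at site $j$ if
$$\Pr\nolimits_{\mathbf S}\{h^t_{ji}(\mathbf S\setminus\{i\})>e^q\}\ge1/e.$$
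Site $j$ can check this from its own data and the public information.

Each site announces its first exposed subject, or that it has none. The announced subjects are added to $J_t$, and both sites disclose their features. The announcements and disclosed values are added to $\mathcal F_t$. This defines $J_{t+1}$ and $\mathcal F_{t+1}$.

By induction, given $\mathcal F_t$, the undisclosed features have a Gaussian law conditioned on a product set. Hence the two sites are conditionally independent and the densities exist. For null conditioning events, take the density to be one.

*Step 2: disclosure nearly stops.* Say that site $j$ has a *hit* at stage $t$ if it announces some $i\notin\mathbf S$ with $h^t_{ji}(\mathbf S)>e^q$. Let $H_j$ count its hits over $0\le t<T$.

Fix $Y$, $\mathbf S$ and a possible list consisting of a transcript and $T$ pairs of announcements. For this list, the densities are fixed functions. Under the unconditioned Gaussian law, reveal site $j$'s features in $\mathbf S$, and then the disclosed features in the listed order. By Markov's inequality, each inequality defining a hit has conditional probability at most $e^{-q}$. Each stage therefore contributes a factor of at most two to the exponential moment. Summing over lists gives
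$$Ee^{qH_j}\le2^k(n+1)^{2T}2^T.$$
By Jensen's inequality, $EH_j\le(k+4T\ell)/q$.

Given the data, an announced subject is a hit with probability at least $1/(2eR)$ over $\mathbf S$. Hence there is a deterministic $t<T$ at which some subject is exposed with probability at most
$$4eR\Big(\frac k{qT}+\frac{4\ell}q\Big)=o(1).$$
Take $\mathcal F=\mathcal F_t$ and $J=J_t$, and drop the superscript $t$.

*Step 3: a random subsample has bounded conditional densities.* Let $\mathbf S_1,\dots,\mathbf S_R$ be independent copies of $\mathbf S$, and put $I=(\bigcap_l\mathbf S_l)\setminus J$. Each subject outside $J$ belongs to $I$ independently with probability $\varrho=(1-1/(2R))^R\ge1/2$. Writing $I_{<i}=\{i'\in I:i'<i\}$, we claim that
$$Q\{h_{ji}(I_{<i})>e^{2q}\text{ for some }j\text{ and }i\in I\}=o(1). \tag{9}$$

For $S\subset S'$, conditioning on $\mathcal F$ and site $j$'s features in $S'$ gives $E\{h_{ji}(S)/h_{ji}(S')\}\le1$. Thus, outside an event of probability $2nRe^{-q}$, the inequality in (9) forces $h_{ji}(\mathbf S_l\setminus\{i\})>e^q$ for every $l$. Given the data, these $R$ events are independent. For an unexposed subject, their joint probability is at most $e^{-R}\le n^{-2}$. A union bound and Step 2 prove (9).

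*Step 4: its phases are nearly uniform.* Fix $\mathcal F$, $I$ and $j$, and generate $(G_{ji})_{i\in I}$ in order. In each conditional law, remove the part where the density exceeds $e^{2q}$ and replace it by the same mass of $\gamma$. The modified conditional densities are at most $e^{2q}+1\le e^{3q}$. The two processes can be coupled until a removed part is first entered. Their TV distance is therefore at most the conditional probability $\epsilon_j(\mathcal F,I)$ of the event in (9) for site $j$.

For fixed $\theta_j$, replace the phases of the modified process by uniform variables one at a time, starting from the last. The cost of each replacement is at most the expected TV distance of that phase from uniform, given the past. Let $\delta_j$ be the TV distance of the original $(x_{ji})_{i\in I}$ from uniform. Lemma 1(a) gives
$$\delta_j\le\epsilon_j(\mathcal F,I)+n^{-1}+\nu_j(\mathcal F,I,\theta_j),\qquad E_{\theta_j}\nu_j\le ne^{-cs}.$$
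Here $\nu_j$ is the expected number of steps at which $\theta_j$ is exceptional. Its bound follows from Fubini's theorem, since the law of the modified features does not involve $\theta_j$.

Define
$$B'=\{\theta:E_I(\nu_1+\nu_2)>1/n\},\qquad\epsilon=E_I(\epsilon_1+\epsilon_2)+3/n.$$
Then $\mu(B')\le2n^2e^{-cs}\le e^{-cs/2}$ and $E_Q\epsilon=o(1)$. Off $B'$, we have $E_I(\delta_1+\delta_2)\le\epsilon$.

*Step 5: the likelihood ratio.* On $\mathcal Y$, write $\lambda_i^\sigma=1-\varrho+\varrho\lambda_i'$, where $\lambda_i'$ is a probability density on $\mathbb T$. Then
$$\prod_{i\notin J}\lambda_i^\sigma=E_I\prod_{i\in I}\lambda_i'.$$
The function $\prod_{i\in I}\lambda_i'(x_i+x_i')$ is a probability density whose two marginals are uniform.

Let $p_1,p_2$ be the conditional densities of the two independent phase vectors. Integrate the inequality
$$p_1(x)p_2(x')\ge1-(1-p_1(x))_+-(1-p_2(x'))_+$$
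against that density. The right side integrates to $1-\delta_1-\delta_2$. Averaging over $I$ completes the proof. ∎

The disclosed subjects are selected using the data, so they are not a random sample. The next lemma holds for every regular set.

**Lemma 3.** *Put $v=\bar a^2(L/D+m)$, and suppose that either*
$$\text{(A)}\ \ D=1,\ \ \bar a^2L\le m/\ell,\qquad\text{or}\qquad\text{(B)}\ \ m\le D\le n,\ \ v\le\ell^{-2}\sqrt{m/D}.$$
*Fix $c>0$. Uniformly over data in $\mathcal Y$, regular $J$ with $|J|\le L$, and sets $B$ with $\mu(B)\le e^{-cs}$,*
$$E_{\theta,\sigma,\xi}\Big[1_{\{\theta\notin B\}}\prod_{i\in J}\lambda_i^\sigma(z_i)\Big]\ge1-o(1).$$

*Proof.* For $u\in\mathbb C$, put
$$\Lambda(u)=E_\sigma\prod_{i\in J}\{1+u(\lambda_i^\sigma(z_i)-1)\}=\sum_{p=0}^nu^p\Lambda_p,\qquad H=\sum_{p\le m}\Lambda_p.$$
The function $\Lambda_p$ has degree at most $p$, and these functions are orthogonal under the uniform law. Hence $\int H=1$, and
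$$\int H^2\le\int\Lambda(1)^2=E_{\sigma,\sigma'}\prod_{i\in J}\Big(1+\int\eta_i^2+\frac{\sigma^T\sigma'}D\int\omega_i^2\Big)\le e^{C\bar a^4L}\cosh^D(C\bar a^2L/D)\le e^{o(m)}. \tag{10}$$
The last step is immediate under (A). Under (B), it follows from $Dv^2\le m\ell^{-4}$ and $\bar a^4L\le Dv^2/m\le1$.

We next bound $\Lambda(u)$ at the $n+1$ points $u=\exp\{1+2\pi\mathrm il/(n+1)\}$ by statistics of degree at most two. Define $c_i,w_i$ by
$$\log(1+u\eta_i\pm u\omega_i)=c_i\pm w_i,$$
and put $X_b=\sum_{i\in J:\,b(z_i)=b}w_i$. Then
$$\Lambda(u)=e^{\sum_ic_i}\prod_b\cosh X_b,\qquad|w_i|\le C\bar a,\qquad c_i=u\eta_i-w_i^2/2+O(\bar a^4).$$
The last relation follows from $e^{c_i}\cosh w_i=1+u\eta_i$. Reflection within a bin changes the sign of $w_i$. Below, $\|\cdot\|_m$ is the $L^m$ norm under the uniform law.

Under (A), we have $\log|\Lambda(u)|\le C\bar a^2L+|X_1|$, and $\|X_1\|_m\le C\bar a\sqrt{mL}=o(m)$.

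Under (B), use $\log|\cosh X|\le\frac12\operatorname{Re}X^2+C\min(|X|^2,|X|^4)$ to get
$$\log|\Lambda(u)|\le C+e\Big|\sum_i\eta_i\Big|+\frac12\Big|\sum_bX_b^2-\sum_iw_i^2\Big|+C\sum_b\min(|X_b|^2,|X_b|^4). \tag{11}$$

Condition on each $z_i$ up to reflection within its bin. The $X_b$ become independent centered sub-Gaussian variables with variance parameter at most $C\bar a^2n_{\max}$, where $n_{\max}$ is the largest bin count. The binomial moment bound gives
$$\|n_{\max}\|_m\le CD^{1/m}(L/D+m)\le C(L/D+m).$$
The moment forms of Hoeffding's and Bernstein's inequalities now yield
$$\Big\|\sum_i\eta_i\Big\|_m\le C\bar a^2\sqrt{mL},\qquad\Big\|\sum_bX_b^2-\sum_iw_i^2\Big\|_m\le Cv(\sqrt{mD}+m),\qquad\Big\|\sum_{b\in A}|X_b|^2\Big\|_m\le Cvm,$$
for every set $A$ of $\lfloor m/\ell\rfloor$ bins. All three bounds are $o(m)$. There are at most $D^{m/\ell}\le e^m$ such sets $A$.

In either case, let $\mathcal E$ be the event that one of the listed statistics exceeds $e^3$ times its bound in modulus, at one of the points $u$. The $m$th power of each modulus has degree at most $2m$. By (6) and Markov's inequality, $\mathcal E$ has probability at most
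$$2(n+1)(e^m+2)e^{-3m}\le e^{-m},$$
both under the uniform law and under the law of $z_J$.

Consider case (B) off $\mathcal E$. The $\lfloor m/\ell\rfloor$ largest $|X_b|$ contribute $O(vm)$ to the last sum in (11). Every other bin has $|X_b|^2\le Cv\ell$, so the other bins contribute $O(Dv^2\ell^2)=o(m)$.

Thus in both cases, off $\mathcal E$, we have $|\Lambda(u)|\le e^{m/2}$ at all $n+1$ points. Discrete Fourier inversion gives $|\Lambda_p|\le e^{m/2-p}$. Therefore
$$|\Lambda(1)-H|\le e^{-m/2}\quad\text{off }\mathcal E.$$

Since $\Lambda(1)\ge0$ integrates to one, (10) and the Cauchy–Schwarz inequality give $\int|H|\le1+o(1)$. By (6), $E_{\theta,\xi}H=1+o(1)$ and $E_{\theta,\xi}H^2\le e^{o(m)}$. Finally,
$$E_{\theta,\xi}[1_{\{\theta\notin B\}}\Lambda(1)]\ge E_{\theta,\xi}H-e^{o(m)}(e^{-cs}+e^{-m})^{1/2}-e^{-m/2}=1-o(1).\qquad∎$$

**Lemma 4.** *Let $(x_i,x_i')$, $i\le n$, be independent pairs in $\mathbb T^2$ with uniform marginals and densities $\lambda_i$. Assume $|\lambda_i-1|\le\delta$, where $\delta$ is below a small absolute constant. Let $\Pi$ take finitely many values, with $\Pr(\Pi=\pi\mid x,x')=A_\pi(x)B_\pi(x')$. Let $P_\Pi$ be its law, and let $Q_\Pi$ be its law when every $\lambda_i$ is replaced by one. Then*
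$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le C\delta^2\min\{n,\mathrm I(\Pi;x,x')\},$$
*where $\mathrm I$ denotes mutual information.*

*Proof.* The bound $C\delta^2n$ follows from data processing.

For the other bound, consider any pair with density $\lambda$ and uniform marginals. Suppose that, given $W$, its density is $p(x)p'(x')\lambda(x,x')/Z$, where $p,p'$ are probability densities. Put $\bar p=\int p\lambda\,dx$ and $\bar p'=\int p'\lambda\,dx'$. The conditional marginals are $p\bar p'/Z$ and $p'\bar p/Z$, so
$$\mathrm I(x;x')-\mathrm I(x;x'\mid W)=E\log(\bar p\,\bar p'/Z). \tag{12}$$

Apply (12) to the whole vectors with $W=\Pi$, so that $Z=P_\Pi(\pi)/Q_\Pi(\pi)$. Both $E\log(\bar p/Z)$ and $E\log(\bar p'/Z)$ are averaged divergences, hence nonnegative. By the chain rule,
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\mathrm I(x;x')-\mathrm I(x;x'\mid\Pi)\le\sum_i\Delta_i,$$
where $\Delta_i=\mathrm I(x_i;x_i')-\mathrm I(x_i;x_i'\mid W_i)$ and $W_i=(\Pi,x_{<i},x'_{>i})$.

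Given $W_i$, the $i$th pair again has a density of the form used in (12). Moreover $E(1/Z)=1$, because $1/Z$ is the likelihood ratio of $W_i$ when $\lambda_i$ alone is replaced by one.

Put $d=\|p-1\|_1+\|p'-1\|_1$. Then $|\bar p-1|\le\delta d$, and $\log t\le t-1$ gives
$$E(\log\bar p\mid W_i)\le\frac1Z\int p'\bar p(\bar p-1)\le\frac{\delta^2d^2+Z-1}Z.$$
The same holds for $\bar p'$, and $-\log Z\le1/Z-1$. Hence (12) gives $\Delta_i\le C\delta^2Ed^2$.

Next,
$$d\le2\|pp'-1\|_1\le4\|pp'/Z-1\|_1\le C\|pp'\lambda_i/Z-\lambda_i\|_1.$$
Pinsker's inequality therefore yields
$$\Delta_i\le C\delta^2\,\mathrm I(W_i;x_i,x_i')=C\delta^2\{\Delta_i+\mathrm I(W_i;x_i\mid x_i')+\mathrm I(W_i;x_i'\mid x_i)\}.$$
For small $\delta$, the first term on the right can be absorbed on the left.

Independence of the pairs gives $\mathrm I(W_i;x_i\mid x_i')\le\mathrm I(\Pi;x_i\mid x_{<i},x')$. These upper bounds sum to $\mathrm I(\Pi;x\mid x')\le\mathrm I(\Pi;x,x')$. The remaining terms are symmetric. ∎

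## S3. Proofs of the main results

### S3.1. Lower bounds due to the direction

Given an estimator $\hat g$, define
$$B=\Big\{\theta:\tfrac12\le|\theta|\le1,\ \min_\sigma\|\hat g-g_{\theta,\sigma}\|\le a\|\beta\|_2/4\Big\}.$$
We first show that $\mu(B)\le e^{-cs}$. Suppose $B$ is nonempty, and fix $\theta'\in B$.

If $\theta$ is at distance at least $1/4$ from the line $\mathbb R\theta'$, then (4) shows that the conditional variance of $g_{\theta,\sigma}(f)$ given $\theta'^Tf$ is at least $a^2\|\beta\|_2^2/2$. By the triangle inequality, such a $\theta$ is not in $B$. Hence every $\theta\in B$ satisfies $|\theta^T\theta'|/|\theta'|\ge1/4$. Given the support of $\theta$, this projection is normal with variance at most $1/(4s_0)$. Thus $\mu(B)\le2e^{-s_0/8}$.

Now assume (5) and either (A) or (B), and take $\mathcal F,J,B',\epsilon$ from Lemma 2. The set $B$ and the event $\mathcal A=\mathcal Y\cap\{J\text{ is regular}\}$ are determined by $\mathcal F$. Lemmas 1–3 give
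$$P(\theta\notin B)\ge E_Q\Big[1_{\mathcal A}(1-\epsilon)_+\,E_{\theta,\sigma,\xi}\Big\{1_{\{\theta\notin B\cup B'\}}\prod_{i\in J}\lambda_i^\sigma(z_i)\Big\}\Big]\ge1-o(1).$$
Removing the variables $\xi$ and restricting the prior to $1/2\le|\theta|\le1$ change this probability by $o(1)$. Therefore
$$\mathcal R(k)\ge ca^2. \tag{13}$$

It remains to choose $D$ and $a$. Note that $L\le4\ell^2(N\vee1)$.

For the first term of (2), take $D=1$ and $a^2=\ell^{-C}(1\wedge s/N)$ with $C$ large. Then (5) and (A) hold, so $\mathcal R(k)\gtrsim1\wedge s/N$.

The second term of (2) exceeds the first only if $N>s^{2\kappa+1}$. In that case take
$$D=\lceil(N/\sqrt s)^{2/(4\kappa+1)}\rceil,\qquad a=\ell^{-C}D^{-\kappa}.$$
Then $m\le s\le D\le n$, and
$$v\le4\ell^{4-2C}(ND^{-2\kappa-1}+sD^{-2\kappa})\le8\ell^{4-2C}\sqrt{s/D}.$$
For large $C$, both (5) and (B) hold. By (13), $\mathcal R(k)\gtrsim(\sqrt s/N)^{4\kappa/(4\kappa+1)}$.

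### S3.2. Lower bounds due to the link

Now let $\theta_j$ be one half of a uniformly chosen coordinate vector, independently for $j=1,2$, and omit the variables $\xi$.

Divide the density of each scalar feature $t$ by the density of its phase $\ell t/2\bmod1$, evaluated at that phase. The result is a probability density with an exactly uniform phase. By (4), the law of the data changes by $O(nqe^{-c\ell^2})=o(1)$ in TV.

In this modified model, $Y$ is independent of $(\theta,\sigma,G_j)$ for each $j$ separately. Given $(Y,\theta,\sigma)$, the phase pairs are independent with densities $\lambda_i^\sigma(x+x')$. Given also the phases, the features at the two sites are independent, and the law at each site depends only on its own phases and $\theta_j$. Lemma 4 therefore applies on $\mathcal Y$, with $\delta=C\bar a$ and a reference law that does not involve $\sigma$.

For any protocol, $\mathrm I(\Pi;x,x')\le k$. For a one-round protocol with messages $M_1,M_2$, conditional independence gives
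$$\mathrm I(\Pi;x,x')\le\mathrm I(M_1;x)+\mathrm I(M_2;x').$$
The $q$ feature columns at a site are independent, so their mutual informations with its message sum to at most the length of that message. The average of the right side over $\theta$ is thus at most $k/q$.

Consequently, for each response vector $y$ in $\mathcal Y$,
$$\mathrm I(\sigma;\Pi\mid\theta,Y=y)\le C\bar a^2n_*,$$
where $n_*=n\wedge k$ in general and $n_*=N$ for one round.

Take $D=\lceil n_*^{1/(2\kappa+1)}\rceil$ and $a=c_0(\ell D)^{-\kappa}$. The information is then at most $Cc_0^2D$. The signs are independent, so their individual informations sum to at most this amount. For small $c_0$, Pinsker's inequality shows that any estimator of $\sigma$, even one given $\theta$, errs on an expected fraction of at least $1/3$ of the signs. In the original model, the fraction is at least $1/4$.

By (4),
$$\|g_{\theta,\sigma}-g_{\theta,\sigma'}\|^2\ge ca^2D^{-1}\#\{b:\sigma_b\ne\sigma_b'\}.$$
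Estimating $\sigma$ by the function $g_{\theta,\sigma}$ nearest to $\hat g$ shows that the risk is at least
$$ca^2\gtrsim1\wedge n_*^{-2\kappa/(2\kappa+1)}.$$
Together with Section S3.1, this proves the lower bounds in Theorems 1 and 2.

### S3.3. Upper bounds

Assume $r<1$. Then $N\ge s\ge\ell^4$, and $r\ge1/n$.

*Rounding.* Each transmitted number is standardized and reported through its cell in a grid of mesh $n^{-4}$ on $[-\ell,\ell]$, with two tail cells. A partial index with zero coefficient vector is not sent. Shared randomness is used to redraw each number from the normal law conditioned on its cell.

This produces standard Gaussian vectors $\tilde f_i$ with $E|\tilde f_i-f_i|\le Cn^{-3}$. Since $g$ is 1-Lipschitz and the errors are Gaussian, the resulting sample is within $O(n^{-2})$ in TV of an exact one. Conditioning the errors on $|\varepsilon_i|\le\ell$ costs a further $o(1/n)$ and keeps them centered. The loss is at most four, so we may assume exact features and $|Y_i|\le\ell+1$.

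*The sieve.* At most $C\ell^{3/2}$ intervals are kept, and the normal density varies by a bounded factor on each. The discarded intervals have total probability $\lesssim r$. Every cell has probability at least $cr$, and on a cell $|K|$ is at most a constant divided by that probability. Hence
$$\dim V\lesssim r^{-1/(2\kappa)},\qquad|K|\le C/r,\qquad\sup_t\int|K(t,\cdot)|\,d\gamma\le C. \tag{14}$$
By Taylor's theorem, each kept interval contributes at most $Cr$ to the squared error of approximating $\psi$.

Let $P_\vartheta$ be the projection onto $\{h(\vartheta^Tf):h\in V\}$, and put $\Delta(\vartheta)=\|g-P_\vartheta g\|^2$. The net point $\vartheta_0$ nearest to $\theta$ satisfies $\Delta(\vartheta_0)\lesssim r$.

*The first round.* Let $\mathbb G$ denote the centered sample mean over the $N_1$ subjects. Hoeffding's decomposition of (3) is
$$U(\vartheta)=\|g\|^2+2\mathbb G(Yg)-\Delta(\vartheta)+2\mathbb G\{Y(P_\vartheta g-g)\}+U_2(\vartheta), \tag{15}$$
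where $U_2$ is degenerate. The first two terms do not depend on $\vartheta$.

The net has at most $e^{Cs\ell}$ points. By (14), $|P_\vartheta g|\le C$. Bernstein's inequality therefore gives, uniformly over the net with probability $1-O(1/n)$,
$$|\mathbb G\{Y(P_\vartheta g-g)\}|\lesssim\sqrt{\Delta(\vartheta)s/N}+s/N.$$

For a bounded symmetric kernel $h$, the inequality of Giné et al. (2000) bounds the degenerate part by
$$C\Big\{\frac{x^{1/2}\|h\|_2+x\|h\|_{L^2\to L^2}}{N_1}+\frac{x^{3/2}\sup_z\|h(z,\cdot)\|_2}{N_1^{3/2}}+\frac{x^2\|h\|_\infty}{N_1^2}\Big\}$$
with probability at least $1-Ce^{-x}$. For the kernel in (3), the four norms are respectively $\lesssim r^{-1/(4\kappa)}$, $1$, $r^{-1/2}$ and $r^{-1}$. Taking $x=Cs\ell$ and using (2), we obtain, uniformly over the net with probability $1-O(1/n)$,
$$|U_2|\lesssim\frac{\sqrt s}Nr^{-1/(4\kappa)}+\frac sN+\Big(\frac sN\Big)^{3/2}r^{-1/2}+\Big(\frac sN\Big)^2r^{-1}\le4r.$$
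Since $U(\hat\theta)\ge U(\vartheta_0)$, (15) gives $\Delta(\hat\theta)\lesssim r+\{r\Delta(\hat\theta)\}^{1/2}$. Hence $\Delta(\hat\theta)\lesssim r$.

*The second round.* Given $\hat\theta$, the untruncated estimator has mean $P_{\hat\theta}g$. Its integrated variance is at most
$$2\dim V/N_2\lesssim r^{-1/(2\kappa)}/(n\wedge k)\le r.$$
Truncation cannot increase the loss. This proves Theorem 1.

For Theorem 2, send all features of $2N_1$ subjects. The analyst performs both steps with $N_2=N_1$, replacing $n\wedge k$ by $N$ in (2). The same proof applies. The middle term of (2) is then a weighted geometric mean of the other two, which gives the stated rate. ∎
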